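\documentclass[preprint,11pt,authoryear]{elsarticle}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tl}{\widetilde\lambda}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\biboptions{authoryear,round}

\begin{document}

\begin{frontmatter}

\title{A Short Complexity Proof for Accelerated Variance Reduction on Entropic Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropic Wasserstein barycenter of $m$ distributions on $n$ points can be computed by PDASGD-BC, an accelerated variance-reduced method of Xie, Luo and Huo. They proved that it reaches expected objective residual $\epsilon$ in $\widetilde{\mathcal O}_\eta(mn^2(1+c)/\sqrt\epsilon)$ operations, where $c$ bounds the costs, the regularization $\eta$ is fixed, and all masses are at least inverse polynomial. We give a short self-contained proof for the same algorithm with the same parameters. It consists of the Gibbs identity with Pinsker's inequality, the expansion of two squares, and one comparison of coefficients. It uses no Hessian, no optimal dual point, and no earlier convergence lemma. The resulting bound, $\mathcal O(mn^2(1+\sqrt{c/\epsilon}))$, needs no assumption on the masses and contains neither $\eta$ nor logarithms.
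\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}
A Wasserstein barycenter is a distribution whose weighted transport cost to several given distributions is least \citep{agueh2011}. In computations one usually fixes its support and adds an entropy term with a parameter $\eta>0$ \citep{cuturi2014,benamou2015}. For $m$ inputs on $n$ points, the dual of this problem is a sum of $mn$ terms, each with a softmax as its gradient.

\citet{xie2022} use this sum in a stochastic primal-dual method, PDASGD-BC. Their main result (Theorem~6.4) assumes that all masses of the inputs and of the barycenter are at least $n^{-\mathcal O(1)}$. It states that, for cost matrices $C_1,\ldots,C_m$, the method reaches expected objective residual $\epsilon$ in
\begin{equation}\label{known}
\widetilde{\mathcal O}_\eta\!\left(\frac{mn^2(1+\max_a\|C_a\|_\infty)}{\sqrt\epsilon}\right)
\end{equation}
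arithmetic operations. The notation hides logarithms and constants depending on $\eta$.

We give a shorter proof, which rests on three observations. First, the dual objective exceeds each of its tangent planes by a relative entropy. Pinsker's inequality therefore supplies both the smoothness bound and the variance bound. Second, the two nested loops need no recursion between epochs. When all one-step inequalities are added, each iterate occurs once on the left and at most twice on the right, and the left coefficient is the larger. Third, the only term that remains is the initial dual gap, and the plan that spreads all mass uniformly bounds it by $2\max_a\|C_a\|_\infty$. No optimal dual point enters, and the mass assumptions, whose role was to bound that point, disappear.

Table~\ref{tab} compares the two arguments. Theorem~\ref{main} contains \eqref{known} and sharpens it. A separate corollary, not needed for the theorem, shows that the budget \eqref{known} also controls the dual gap, the infeasibility, and the distance to the optimal plans.

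\begin{table}[ht]\centering
\caption{Ingredients of the two proofs of \eqref{known}.}\label{tab}
{\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.46\textwidth}p{0.27\textwidth}@{}}
\hline
Task & \citet{xie2022} & This paper\\
\hline
Gradient, smoothness and variance & Danskin's theorem, Hessian bounds in two norms, co-coercivity & Gibbs identity and Pinsker's inequality\\
One inner step & Two lemmas quoted from \citet{allen2017}, then a coupling lemma & Two squares expanded\\
Summation & Epoch recursion with the last iterate split off, reweighted and telescoped & One coefficient comparison\\
Initial error & Optimal dual point, a bound quoted from \citet{lin2019}, gauge alignment, mass assumptions & The uniform plan\\
\hline
\end{tabular}}
\end{table}

\subsection{Related Work}
The algorithm and the bound \eqref{known} are due to \citet{xie2022}, and theirs is the only earlier proof that we know. \citet{luo2023} analyze a mirror-descent relative for two marginals. Both methods build on Katyusha \citep{allen2017}, which introduced the idea of cancelling the variance against momentum toward the snapshot. Our Lemma~\ref{step} is Katyusha's one-step inequality in the form of Lemma~B.2 of \citet{xie2022}, and we prove it directly. Recovering a primal point by averaging tangent planes of the dual is standard \citep{nesterov2005,dvurechensky2018}. The test point $u=0$ also occurs in an intermediate step of \citet{xie2022}, where the resulting estimate is then merged with one that involves the dual optimum.

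Simpler analyses of accelerated variance reduction have been obtained by changing the method. \citet{zhou2018} remove one of Katyusha's sequences, and \citet{kovalev2020} remove its outer loop. Those results do not cover PDASGD-BC. The summation of \citet{zhou2018} needs only the classical momentum condition of \citet{nesterov1983}. Our coefficient comparison shows that this condition is also enough when the method is left unchanged.

The Gibbs identity is classical, as is the link between strong convexity of entropy and smoothness of log-sum-exp \citep{nesterov2005}. Bounds on the optimal column potentials that do not involve the masses appear in \citet[Lemma~4]{kroshnin2019} and \citet[Lemma~2.2]{lin2020}. We reprove such a bound for Corollary~\ref{cor} only. The operation count combines the shared projection offset of \citet{xie2022} with the usual delayed updates for sparse gradients \citep{konecny2016,schmidt2017}.

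\subsection{Organization}
Section~\ref{prelim} sets up the problem. Section~\ref{algo} recalls the algorithm and states its convergence estimate, and Section~\ref{complexity} states the complexity theorem. Section~\ref{dis} comments on the scope of the argument. The whole proof of the theorem is in \ref{proofs}, and the corollary is proved in \ref{proofcor}.

\section{Preliminaries and Notation}\label{prelim}
\subsection{The Entropic Wasserstein Barycenter}
The data are probability vectors $\mu_1,\ldots,\mu_m\in\R^n$, positive weights $w_a$ with sum one, matrices $C_a\in\R^{n\times n}$, and $\eta>0$. Let $c>0$ be any upper bound on the numbers $|C_a^{ij}|$. Let $Q$ be the set of tuples $x=(\pi_1,\ldots,\pi_m)$ of nonnegative $n\times n$ matrices with $\pi_a\mathbf 1=\mu_a$. For $x\in Q$, with $0\ln0=0$, put
\[
f(x)=\sum_{a=1}^m w_a\big(\langle C_a,\pi_a\rangle+\eta\langle\pi_a,\ln\pi_a\rangle\big),
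\qquad q_a(x)=\pi_a^\top\mathbf 1 .
\]
We call $x\in Q$ \emph{feasible} if $q_1(x)=\cdots=q_m(x)$. The continuous convex function $f$ attains its minimum $f^\star$ over the compact feasible set at a point $x^\star$. The common column marginal of $x^\star$ is the barycenter.

\subsection{Accuracy Convention}
As in \citet{xie2022}, a random output $x$ has expected objective residual at most $\epsilon$ if $\E f(x)-f^\star\le\epsilon$. Arithmetic operations, exponentials, and uniform random draws have unit cost. The output has $mn^2$ entries, so \eqref{known} is understood in the range $\sqrt\epsilon\le1+\max_a\|C_a\|_\infty$. Our own bound holds for every $\epsilon>0$.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. A vector $g\in\R^{mn}$ has blocks $g_1,\ldots,g_m\in\R^n$. Set
\[
Ax=\big(w_aq_a(x)\big)_{a=1}^m,\qquad
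H=\Big\{g:\sum_aw_ag_a=0\Big\},\qquad
(Pg)_a=g_a-\frac{w_a}{\|w\|^2}\sum_bw_bg_b .
\]
Thus $P$ is the orthogonal projection onto $H$, and $\langle Ax,g\rangle=0$ when $x$ is feasible and $g\in H$. The numbers $\rho_{ai}=w_a\mu_{ai}$ form a probability distribution. Sums over $(a,i)$ omit the pairs with $\rho_{ai}=0$.

For probability vectors, $\KL(p\,\|\,p')=\sum_jp_j\ln(p_j/p'_j)$. On $Q$ we put $\KL(x\,\|\,x')=\sum_aw_a\KL(\pi_a\,\|\,\pi'_a)$. Pinsker's inequality \citep[Lemma~11.6.1]{cover2006} states that $\KL(p\,\|\,p')\ge\frac12\|p-p'\|_1^2$, which is at least $\frac12\|p-p'\|^2$.

\section{The PDASGD-BC Algorithm}\label{algo}
\subsection{Semi-Dual Structure}
For $g\in\R^{mn}$, define the probability vectors $p_{ai}(g)\in\R^n$ by
\[
p_{ai}(g)_j=\frac{e^{(g_{aj}-C_a^{ij})/\eta}}{Z_{ai}(g)},\qquad
Z_{ai}(g)=\sum_{j=1}^n e^{(g_{aj}-C_a^{ij})/\eta}.
\]
The primal response $x(g)\in Q$ has $\mu_{ai}p_{ai}(g)$ as row $i$ of plan $a$. For $x\in Q$, put
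\[
\Psi(g)=f^\star+\eta\sum_{a,i}\rho_{ai}\ln\frac{Z_{ai}(g)}{\mu_{ai}},
\qquad
\ell_x(g)=f^\star-f(x)+\langle Ax,g\rangle .
\]
Up to an additive constant, $\Psi$ is the semi-dual objective of \citet{xie2022}. Its gradient is $Ax(g)$. The following proposition is all that the convergence proof needs to know about the problem.

\begin{proposition}\label{gibbs}
Let $x\in Q$ and $g,g'\in\R^{mn}$.
\begin{enumerate}
\item[(i)] $\Psi(g)-\ell_x(g)=\eta\KL(x\,\|\,x(g))$. Hence $\ell_x(g)\le\Psi(g)$, with equality at $x=x(g)$, and $\Psi=\max_x\ell_x$ is convex.
\item[(ii)] $\displaystyle\frac\eta2\sum_{a,i}\rho_{ai}\|p_{ai}(g')-p_{ai}(g)\|^2\le\Psi(g')-\ell_{x(g)}(g')\le\frac{\|g'-g\|^2}{2\eta}$.
\item[(iii)] $\Psi\ge0$ on $H$, and $\Psi(0)\le2c$.
\end{enumerate}
\end{proposition}

\subsection{The Algorithm}
Algorithm~\ref{alg} is PDASGD-BC with the parameters of \citet{xie2022} substituted. In their notation, $\overline L=1/\eta$, $\tau_{1,s}=1/t_s$, $\tau_2=1/2$, and the sampling probabilities are $\rho_{ai}$. We call one pass of the outer loop an \emph{epoch}. All dual iterates lie in $H$.

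\begin{algorithm}[ht]
\caption{PDASGD-BC \citep{xie2022}}\label{alg}
\begin{algorithmic}[1]
\State {\bfseries Input:} number of epochs $S\ge1$.
\State Set $M=mn$, $t_s=(s+4)/2$ for $s\ge0$, and $y_0=z_0=\tl^0=0$.
\For{$s=0,\ldots,S-1$}
\For{$k=sM,\ldots,sM+M-1$}
\State $\lambda_{k+1}\gets\frac1{t_s}z_k+\frac12\tl^s+\big(\frac12-\frac1{t_s}\big)y_k$.\label{mix}
\State Draw $(a,i)\sim\rho$. Let $\xi$ equal $p_{ai}(\lambda_{k+1})-p_{ai}(\tl^s)$ in block $a$ and zero elsewhere.
\State $v\gets P\big(Ax(\tl^s)+\xi\big)$.
\State $z_{k+1}\gets z_k-t_s\eta v/18$ and $y_{k+1}\gets\lambda_{k+1}-\eta v/9$.
\EndFor
\State $\tl^{s+1}\gets\frac1M\sum_{j=1}^My_{sM+j}$.
\State $\widehat\lambda_s\gets\lambda_{sM+J}$, with $J$ drawn independently and uniformly from $\{1,\ldots,M\}$.
\EndFor
\State {\bfseries Output:} $\tl^S$ and $x^S=\frac1W\sum_{s<S}t_s\,x(\widehat\lambda_s)$, where $W=\sum_{s<S}t_s=S(S+7)/4$.
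\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
We first bound one inner step and then add the bounds.

\begin{lemma}[One step]\label{step}
Let $u\in H$, let step $k$ belong to epoch $s$, and write $t=t_s$. Conditionally on all earlier draws,
\[
\E\Big[t^2\Psi(y_{k+1})+\frac9\eta\|z_{k+1}-u\|^2\Big]
\le t\,\ell_{x(\lambda_{k+1})}(u)+\frac{t^2}2\Psi(\tl^s)+\Big(\frac{t^2}2-t\Big)\Psi(y_k)+\frac9\eta\|z_k-u\|^2 .
\]
\end{lemma}

\begin{proposition}[Convergence]\label{rate}
For every deterministic $u\in H$,
\begin{equation}\label{master}
\E\Big[\tfrac12\Psi(\tl^S)-\ell_{x^S}(u)\Big]\le\frac{16c+36\|u\|_\infty^2/\eta}{S^2}.
\end{equation}
\end{proposition}

\section{Complexity of PDASGD-BC}\label{complexity}
An inner step may change all $mn$ coordinates of the iterates, but it needs only one block to compute its softmax. The other changes can wait.

\begin{lemma}[Cost]\label{cost}
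Algorithm~\ref{alg} can be executed exactly in $\mathcal O(mn^2S)$ operations.
\end{lemma}

Taking $u=0$ in \eqref{master} now gives the main result.

\begin{theorem}[PDASGD-BC complexity]\label{main}
For arbitrary probability vectors $\mu_a$ and all $\eta,\epsilon>0$, PDASGD-BC with $S=\lceil4\sqrt{c/\epsilon}\,\rceil$ returns a primal-dual pair $(x^S,\tl^S)\in Q\times H$ with $\E f(x^S)-f^\star\le\epsilon$ in
\[
\mathcal O\Big(mn^2\big(1+\sqrt{c/\epsilon}\,\big)\Big)
\]
operations, with an absolute implied constant. In particular, \eqref{known} holds.
\end{theorem}

The residual in this theorem, as in that of \citet{xie2022}, is signed, and an infeasible point can make it negative. Other choices of $u$ in \eqref{master} show that the output is also close to optimal in stronger senses.

\begin{corollary}\label{cor}
Let $B=16c+2304c^2/\eta$ and $\bar q=\sum_aw_aq_a$. Then $\min_H\Psi=0$, so $\Psi(\tl^S)$ is the dual gap, and each of the quantities
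\[
\big|\E f(x^S)-f^\star\big|,\qquad
\E\Big[\tfrac12\Psi(\tl^S)+\eta\KL(x^S\,\|\,x^\star)\Big],\qquad
2c\sum_aw_a\big\|\E[q_a(x^S)-\bar q(x^S)]\big\|_1
\]
is at most $B/S^2$.
\end{corollary}

With $c=1+\max_a\|C_a\|_\infty$ and $S=\lceil\sqrt{B/\epsilon}\,\rceil$, all three are at most $\epsilon$ within the budget \eqref{known}, again without mass assumptions or logarithms.

\section{Discussion}\label{dis}
The bound \eqref{known} follows from one inequality, \eqref{master}, evaluated at the starting point of the algorithm. The regularization parameter enters that inequality only through the distance from the start to the test point. This is why $\eta$ is absent from Theorem~\ref{main} and present in Corollary~\ref{cor}.

The one-step calculation and the coefficient comparison are not specific to transport. They use a nonnegative convex dual gap, its tangent planes, a quadratic upper bound, and the variance bound \eqref{variance}. They may therefore shorten other analyses of two-loop accelerated methods.

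The last estimate of Corollary~\ref{cor} has the expectation inside the norm. With the expectation outside, the relative entropy estimate and Pinsker's inequality give only the rate $1/S$. We make no claim about the rounding question for unregularized barycenters raised by \citet{xie2022}.

\appendix

\section{Proofs for the Complexity Theorem}\label{proofs}
\subsection{Proof of Proposition~\ref{gibbs}}
\begin{proof}
(i) The logarithm of entry $(i,j)$ of plan $a$ in $x(g)$ is $(g_{aj}-C_a^{ij})/\eta-\ln(Z_{ai}(g)/\mu_{ai})$. The rows of $x$ have sums $\mu_{ai}$, so
\[
\eta\KL(x\,\|\,x(g))=f(x)-\langle Ax,g\rangle+\eta\sum_{a,i}\rho_{ai}\ln\frac{Z_{ai}(g)}{\mu_{ai}}=\Psi(g)-\ell_x(g).
\]

(ii) Call the middle expression $D(g',g)$. By (i) it equals $\eta\sum_{a,i}\rho_{ai}\KL(p_{ai}(g)\,\|\,p_{ai}(g'))$, so the lower bound is Pinsker's inequality. Also by (i), it equals $\Psi(g')-\Psi(g)-\langle Ax(g),g'-g\rangle$. With $\delta_{ai}=p_{ai}(g')-p_{ai}(g)$, Young's inequality and $\sum_i\rho_{ai}\le1$ give
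\[
D(g',g)+D(g,g')=\sum_{a,i}\rho_{ai}\langle\delta_{ai},g'_a-g_a\rangle
\le\frac\eta2\sum_{a,i}\rho_{ai}\|\delta_{ai}\|^2+\frac{\|g'-g\|^2}{2\eta}.
\]
Subtracting the lower bound for $D(g,g')$ leaves the upper bound for $D(g',g)$.

(iii) On $H$ we have $\Psi\ge\ell_{x^\star}=0$. The plans $\pi_a=\mu_a\mathbf1^\top/n$ are feasible. Their rows are uniform, so they minimize the term $\sum_aw_a\langle\pi_a,\ln\pi_a\rangle$ over $Q$. The cost term of $f$ lies in $[-c,c]$ throughout $Q$. Hence $f^\star\le f(x)+2c$ for all $x\in Q$, and $\Psi(0)=f^\star-f(x(0))\le2c$.
\end{proof}

\subsection{Proof of Lemma~\ref{step}}
\begin{proof}
Write $\lambda=\lambda_{k+1}$, $\tl=\tl^s$, $\ell=\ell_{x(\lambda)}$, and $D=\Psi(\tl)-\ell(\tl)\ge0$.

\emph{Step 1. Mean and variance.}
Since $\E\xi=Ax(\lambda)-Ax(\tl)$, the mean of $v$ is $d=PAx(\lambda)$, the gradient of the affine function $\ell$ on $H$. By the lower bound in Proposition~\ref{gibbs}(ii),
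\begin{equation}\label{variance}
\E\|v\|^2-\|d\|^2=\E\|P(\xi-\E\xi)\|^2\le\E\|\xi\|^2\le2D/\eta .
\end{equation}

\emph{Step 2. Two squares.}
The upper bound in Proposition~\ref{gibbs}(ii) gives $\Psi(y_{k+1})\le\ell(y_{k+1})+\|y_{k+1}-\lambda\|^2/(2\eta)$. Substituting the two updates, we get
\begin{align*}
t^2\,\E\Psi(y_{k+1})&\le t^2\ell(\lambda)-\frac{t^2\eta}9\|d\|^2+\frac{t^2\eta}{162}\E\|v\|^2,\\
\frac9\eta\E\|z_{k+1}-u\|^2-\frac9\eta\|z_k-u\|^2&=t\ell(u)-t\ell(z_k)+\frac{t^2\eta}{36}\E\|v\|^2 .
\end{align*}
Add these lines. Since $\frac1{162}+\frac1{36}\le\frac19$, the terms in $d$ and $v$ total at most $\frac29t^2D\le\frac12t^2D$ by \eqref{variance}. By line~\ref{mix} of the algorithm,
\[
t^2\ell(\lambda)-t\ell(z_k)+\frac{t^2}2D=\frac{t^2}2\Psi(\tl)+\Big(\frac{t^2}2-t\Big)\ell(y_k).
\]
The lemma follows because $t\ge2$ and $\ell(y_k)\le\Psi(y_k)$.
\end{proof}

\subsection{Proof of Proposition~\ref{rate}}
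\begin{proof}
\emph{Step 1. Compare coefficients.}
Take expectations in Lemma~\ref{step} and sum over all $SM$ steps. The squared distances cancel except for the first and the last, and we drop the last. Add $\frac12Mt_S^2\,\E\Psi(\tl^S)$ to both sides. On the right, use $M\Psi(\tl^{s+1})\le\sum_{j=1}^M\Psi(y_{sM+j})$ for $0\le s<S$.

Consider an iterate $y$ produced in epoch $s$. On the left, $\E\Psi(y)$ has coefficient $t_s^2$. On the right it occurs through the snapshot $\tl^{s+1}$, with coefficient $t_{s+1}^2/2$. It also occurs in the following step, if there is one, with coefficient at most $t_{s+1}^2/2-t_{s+1}$, since $t^2/2-t$ increases for $t\ge2$. These two coefficients total at most
\[
t_{s+1}^2-t_{s+1}=t_s^2-\tfrac14 .
\]
As $\Psi(y)\ge0$, all these iterates can be deleted from both sides. The initial points $y_0=\tl^0=0$ have coefficients $0$ and $2M$, because $t_0=2$. What remains is
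\begin{equation}\label{summed}
\tfrac12Mt_S^2\,\E\Psi(\tl^S)\le\sum_{s<S}t_s\sum_{j=1}^M\E\,\ell_{x(\lambda_{sM+j})}(u)+2M\Psi(0)+\frac9\eta\|u\|^2 .
\end{equation}

\emph{Step 2. Average.}
The inner sum equals $M\,\E\,\ell_{x(\widehat\lambda_s)}(u)$. Since $x\mapsto\ell_x(u)$ is concave, the double sum is at most $MW\,\E\,\ell_{x^S}(u)$. Divide \eqref{summed} by $MW$ and use $S^2/4\le W\le t_S^2$, $\Psi(\tl^S)\ge0$, $\Psi(0)\le2c$, and $\|u\|^2\le M\|u\|_\infty^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{cost}}
\begin{proof}
Fix an epoch. Computing $PAx(\tl^s)$ and adding $t_sx(\widehat\lambda_s)$ to the output sum cost $\mathcal O(mn^2)$. An alias table samples from $\rho$ in constant time after $\mathcal O(mn)$ preprocessing \citep{vose1991}. (Bisection, at logarithmic cost, would suffice for \eqref{known}.) It remains to perform each inner step in $\mathcal O(n)$ operations.

Let $X_b\in\R^{5\times n}$ have as rows the $b$th blocks of $z_k$, $y_k$, the epoch's running sum of the $y$'s, $\tl^s$, and $PAx(\tl^s)$. When $(a,i)$ is drawn, the block $\xi_a$ is computed from $X_a$ in $\mathcal O(n)$ operations. The rest of the step is linear. By the formula for $P$, it has the form
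\[
X_b\gets TX_b+\Big(\mathbf 1_{\{b=a\}}-\frac{w_aw_b}{\|w\|^2}\Big)r\xi_a^\top\qquad(b=1,\ldots,m),
\]
where $T\in\R^{5\times5}$ and $r\in\R^5$ depend only on $t_s$ and $\eta$. Store $X_b$ as $U_b+w_bV$, starting with $V=0$. The step becomes
\[
V\gets TV-\frac{w_a}{\|w\|^2}r\xi_a^\top,\qquad U_a\gets TU_a+r\xi_a^\top,\qquad U_b\gets TU_b\quad(b\ne a).
\]
The first two updates cost $\mathcal O(n)$. Postpone the third. Record when each $U_b$ was last updated, and apply the missing power of $T$ when it is next read. The powers $T^0,\ldots,T^M$ are tabulated in $\mathcal O(M)$ operations, so a read costs $\mathcal O(n)$. If $J$ is drawn at the start of the epoch, the full state is read only twice, at step $J$ and at the end.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
Put $u=0$ in \eqref{master}. Since $\Psi(\tl^S)\ge0$ and $-\ell_x(0)=f(x)-f^\star$, we get $\E f(x^S)-f^\star\le16c/S^2\le\epsilon$. Lemma~\ref{cost} gives the cost. For \eqref{known}, take $c=1+\max_a\|C_a\|_\infty$ and note that $1+\sqrt{c/\epsilon}\le2c/\sqrt\epsilon$ when $\sqrt\epsilon\le c$.
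\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{proofcor}
\begin{proof}
\emph{Step 1. A dual optimum.}
Let $H_0$ consist of those $g\in H$ whose blocks each have sum zero. For $g\in H_0$, apply $\Psi\ge\ell_x$ to the plans that send all of $\mu_a$ to a largest coordinate of $g_a$. That coordinate is at least $\|g_a\|_\infty/n$, so
\[
\Psi(g)\ge f^\star-\max_Qf+\frac1n\sum_aw_a\|g_a\|_\infty .
\]
Thus $\Psi$ has a minimizer $g^\star$ on $H_0$. Write $q_a=q_a(x(g^\star))$. The direction $(q_a-\bar q)_a$ lies in $H_0$, and the derivative of $\Psi$ along it is $\sum_aw_a\|q_a-\bar q\|^2$. This vanishes, so $x(g^\star)$ is feasible and $0\le\Psi(g^\star)=f^\star-f(x(g^\star))\le0$. Proposition~\ref{gibbs}(i) at $x=x^\star$ now gives $x^\star=x(g^\star)$, and hence
\begin{equation}\label{kl}
-\ell_x(g^\star)=\eta\KL(x\,\|\,x^\star)\ge0\qquad(x\in Q).
\end{equation}

\emph{Step 2. Its size.}
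For all $a$ and $j$,
\[
\bar q_j=e^{g^\star_{aj}/\eta}\sum_i\frac{\mu_{ai}}{Z_{ai}(g^\star)}e^{-C_a^{ij}/\eta}.
\]
For fixed $j,j'$, the $m$ numbers $g^\star_{aj}-g^\star_{aj'}$ therefore lie within $2c$ of $\eta\ln(\bar q_j/\bar q_{j'})$. Their weighted mean is zero, so each has absolute value at most $4c$. Averaging over $j'$ gives $\|g^\star\|_\infty\le4c$.

\emph{Step 3. Test points.}
The right side of \eqref{master} is at most $B/S^2$ whenever $\|u\|_\infty\le8c$. By \eqref{kl}, $-\ell_x(2g^\star)=\ell_x(0)-2\ell_x(g^\star)\ge f^\star-f(x)$. So $u=0$ and $u=2g^\star$ bound the first quantity, and $u=g^\star$ bounds the second. For the third, take
\[
\sigma_a=\sign\E[q_a(x^S)-\bar q(x^S)],\qquad
u_a=g^\star_a-2c\Big(\sigma_a-\sum_bw_b\sigma_b\Big).
\]
Then $u\in H$ and $\|u\|_\infty\le8c$, and \eqref{kl} gives $-\ell_x(u)\ge2c\sum_aw_a\langle q_a(x)-\bar q(x),\sigma_a\rangle$. At $x=x^S$, the expectation of the right side is the third quantity.
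\end{proof}

\begin{thebibliography}{99}

\bibitem[Agueh and Carlier(2011)]{agueh2011}
Agueh, M., Carlier, G., 2011. Barycenters in the Wasserstein space. SIAM Journal on Mathematical Analysis 43, 904--924.

\bibitem[Allen-Zhu(2017)]{allen2017}
Allen-Zhu, Z., 2017. Katyusha: The first direct acceleration of stochastic gradient methods. In: STOC. arXiv:1603.05953.

\bibitem[Benamou et~al.(2015)]{benamou2015}
Benamou, J.-D., Carlier, G., Cuturi, M., Nenna, L., Peyr\'e, G., 2015. Iterative Bregman projections for regularized transportation problems. SIAM Journal on Scientific Computing 37, A1111--A1138.

\bibitem[Cover and Thomas(2006)]{cover2006}
Cover, T.M., Thomas, J.A., 2006. Elements of Information Theory, 2nd ed. Wiley.

\bibitem[Cuturi and Doucet(2014)]{cuturi2014}
Cuturi, M., Doucet, A., 2014. Fast computation of Wasserstein barycenters. In: ICML.

\bibitem[Dvurechensky et~al.(2018)]{dvurechensky2018}
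Dvurechensky, P., Gasnikov, A., Kroshnin, A., 2018. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In: ICML.

\bibitem[Kone\v{c}n\'y et~al.(2016)]{konecny2016}
Kone\v{c}n\'y, J., Liu, J., Richt\'arik, P., Tak\'a\v{c}, M., 2016. Mini-batch semi-stochastic gradient descent in the proximal setting. IEEE Journal of Selected Topics in Signal Processing 10, 242--255.

\bibitem[Kovalev et~al.(2020)]{kovalev2020}
Kovalev, D., Horv\'ath, S., Richt\'arik, P., 2020. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In: ALT. arXiv:1901.08689.

\bibitem[Kroshnin et~al.(2019)]{kroshnin2019}
Kroshnin, A., Dvinskikh, D., Dvurechensky, P., Gasnikov, A., Tupitsa, N., Uribe, C.A., 2019. On the complexity of approximating Wasserstein barycenter. arXiv:1901.08686.

\bibitem[Lin et~al.(2019)]{lin2019}
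Lin, T., Ho, N., Jordan, M.I., 2019. On efficient optimal transport: An analysis of greedy and accelerated mirror descent algorithms. In: ICML.

\bibitem[Lin et~al.(2020)]{lin2020}
Lin, T., Ho, N., Chen, X., Cuturi, M., Jordan, M.I., 2020. Fixed-support Wasserstein barycenters: Computational hardness and fast algorithm. arXiv:2002.04783.

\bibitem[Luo et~al.(2023)]{luo2023}
Luo, Y., Xie, Y., Huo, X., 2023. Improved rate of first order algorithms for entropic optimal transport. In: AISTATS. arXiv:2301.09675.

\bibitem[Nesterov(1983)]{nesterov1983}
Nesterov, Y., 1983. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Mathematics Doklady 27, 372--376.

\bibitem[Nesterov(2005)]{nesterov2005}
Nesterov, Y., 2005. Smooth minimization of non-smooth functions. Mathematical Programming 103, 127--152.

\bibitem[Schmidt et~al.(2017)]{schmidt2017}
Schmidt, M., Le~Roux, N., Bach, F., 2017. Minimizing finite sums with the stochastic average gradient. Mathematical Programming 162, 83--112.

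\bibitem[Vose(1991)]{vose1991}
Vose, M.D., 1991. A linear algorithm for generating random numbers with a given distribution. IEEE Transactions on Software Engineering 17, 972--975.

\bibitem[Xie et~al.(2022)]{xie2022}
Xie, Y., Luo, Y., Huo, X., 2022. An accelerated stochastic variance-reduced algorithm for entropic Wasserstein barycenters. arXiv:2203.00813. First posted in March 2022; statement numbers refer to the version with this title.

\bibitem[Zhou et~al.(2018)]{zhou2018}
Zhou, K., Shang, F., Cheng, J., 2018. A simple stochastic variance reduced algorithm with fast convergence rates. In: ICML. arXiv:1806.11027.

\end{thebibliography}

\end{document}
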